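\documentclass[11pt]{article}
\usepackage{enumitem,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\barW}{\overline{W}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Test}{\mathsf{Test}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Linear convergence of Douglas-Rachford iterations\\ via a partial error bound condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the problem $\min_x\{f(x)+g(x)\}$ for convex functions $f$ and $g$. Pe\~na, Vera, and Zuluaga showed that an error bound with constant $H$ on the Douglas-Rachford operator yields accuracy $\epsilon$ in $O(H^2\log(1/\epsilon))$ iterations. Restart schemes are known to lower this to $O(H\log(1/\epsilon))$. We show that the error bound may fail altogether along an unknown affine subspace of dimension $d$. Under this {\em partial} error bound condition, a Douglas-Rachford scheme that chooses its restart points from its earlier outputs reaches residual $\epsilon$ after $O(H(d+1)^2\log(d+2)\log(1/\epsilon))$ evaluations of the operator. The bound does not depend on the number of variables and requires no smoothness. The scheme is given neither the subspace nor its dimension. A lower bound of order $H(d+1)\log(1/\epsilon)$ shows that the dependence on $H$ and $\epsilon$ is optimal. We also sharpen the rate of the unmodified algorithm: if the full error bound holds with constant $H_0$ and the partial one holds with $d=1$, then $O(H_0+H^2)$ iterations halve the residual, in place of $O(H_0^2)$. We verify the partial condition for three classes of problems on which the full error bound can fail or have an arbitrarily large constant.
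\end{abstract}

{\small\noindent{\bf Keywords:} Douglas-Rachford algorithm; error bounds; linear rate of convergence; Halpern iteration; cutting planes}

\section{Introduction.}
This article concerns the linear convergence of Douglas-Rachford iterations~\cite{DR56,LM79} for the problem
\begin{equation}\label{eq.primal}
\min_{x\in\R^n}\{f(x)+g(x)\},
\end{equation}
where $f$ and $g$ are closed, proper, and convex. Let $F$ be the Douglas-Rachford operator of~\eqref{eq.primal} (see~\eqref{eq.F}) and let $\barW$ be its set of fixed points. The main theorem of Pe\~na, Vera, and Zuluaga~\cite[Thm.~1]{PVZ21} assumes the error bound
\begin{equation}\label{eq.EB}
\dist(w,\barW)\le H_0\cdot\|(I-F)(w)\|\quad\text{for all } w\in S
\end{equation}
on a suitable set $S$. It concludes that each step $w_{k+1}=F(w_k)$ multiplies $\dist(w_k,\barW)^2$ by at most $1-1/H_0^2$.

A single bad direction is enough to destroy~\eqref{eq.EB}. For $f=0$ and $g(x)=x_1^4+\frac12\sum_{i\ge2}x_i^2$ no finite $H_0$ exists, and the iterates converge sublinearly. We therefore work with the following weaker {\em partial error bound condition}, with parameters $d\ge0$ and $H\ge1$: there is a nonempty affine subspace $V$ of dimension at most $d$ such that
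\begin{equation}\label{eq.PEB}
\dist(w,\barW\cup V)\le H\cdot\|(I-F)(w)\|\quad\text{for all } w\in S.
\end{equation}
Thus a point with a small residual may be far from every solution, provided it is close to $V$. Condition~\eqref{eq.EB} implies~\eqref{eq.PEB} with $d=0$. The example above satisfies~\eqref{eq.PEB} with $d=1$ and $H=2$.

Our main result (Theorem~\ref{thm.main}) is that~\eqref{eq.PEB} suffices for linear convergence at an accelerated rate. Starting within distance $R$ of $\barW$, Algorithm~\ref{algo.main} finds a point with residual at most $\epsilon$ after
\begin{equation}\label{eq.bound}
O\left(H\,(d+1)^2\ln(d+2)\,\ln(2R/\epsilon)\right)
\end{equation}
evaluations of $F$. The algorithm performs runs of $O(H)$ anchored Douglas-Rachford steps. It chooses the starting point of each run by a computation in at most $2d+1$ dimensions, and it needs to know neither $V$ nor $d$. When~\eqref{eq.EB} also holds, $H_0$ enters the cost of getting close to $\barW$ only through a logarithm. For each fixed $d$, the bound~\eqref{eq.bound} is optimal up to a constant factor (Theorem~\ref{thm.lower}).

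It is known that such a result requires a change to the classical algorithm. Error bounds imply linear convergence of averaged iterations in general~\cite{BNP15}, and they are also necessary for a uniform linear decrease of $\dist(w_k,\barW)$, as shown by Luke, Teboulle, and Thao~\cite{LTT20} and by van Treek et al.~\cite{vTPVZ25}. H\"older error bounds give sublinear rates~\cite{BLT17}. The factor $1-1/H_0^2$ is attained by two lines in the plane~\cite{BBNPW14}. The best complexity under~\eqref{eq.EB} is $O(H_0\ln(R/\epsilon))$, which is obtained by restarting Halpern's iteration; see Park and Ryu~\cite{PR22}, Lu and Yang~\cite{LY24}, and Ding, Lu, and Yang~\cite{DLY26}. The case $d=0$ of~\eqref{eq.bound} is thus known. Without any error bound, cutting-plane methods converge linearly on monotone problems, at a cost that grows with $n$~\cite{Levin65,Newman65,NOR10}. The bound~\eqref{eq.bound} involves neither $H_0$ nor $n$.

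The closest precedents come from linear algebra, where Krylov methods are known to tolerate a few outlying eigenvalues~\cite{AL86,CIKM96}. For smooth nonlinear maps, the recursive projection method of Shroff and Keller~\cite{SK93} estimates a slow subspace and applies Newton's method on it, with a local analysis. Kelner et al.~\cite{KMSSVY22} treat sums of smooth, strongly convex functions that act on unknown orthogonal subspaces. Theorem~\ref{thm.main} is global and assumes no smoothness, separability, or growth along $V$. To our knowledge, it is the first guarantee of this kind for nonsmooth problems.

Condition~\eqref{eq.PEB} also improves~\cite[Thm.~1]{PVZ21} for the classical algorithm. By~\cite[Cor.~1]{vTPVZ25}, the constant $H_0$ only places the worst-case contraction factor between $1-1/H_0$ and $(1-1/H_0^2)^{1/2}$. We show that the quadratic behavior requires at least two bad directions: if~\eqref{eq.PEB} holds with $d=1$, then $O(H_0+H^2)$ iterations halve the residual (Theorem~\ref{thm.plain}).

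Section~\ref{sec.prelim} collects the facts that we use. Section~\ref{sec.main} contains the algorithm, the main theorem, and the lower bound. Section~\ref{sec.plain} treats the classical algorithm. Section~\ref{sec.classes} establishes~\eqref{eq.PEB} for problems that are quadratic up to terms of low rank, for nearly degenerate linear and quadratic programs, and for smooth problems with a singular solution. Section~\ref{sec.final} discusses extensions and limitations.

\section{Preliminaries.}\label{sec.prelim}
We write $\|\cdot\|$ for the Euclidean norm, $\B$ for the closed unit ball of $\R^n$, and $\Pi_C$ and $\delta_C$ for the projection onto and the indicator function of a closed convex set $C$. The class of closed, proper, convex functions on $\R^n$ is $\Gamma_0$. For $f,g\in\Gamma_0$ the {\em Douglas-Rachford operator} is
\begin{equation}\label{eq.F}
F(w)=w+\prox_g(2\prox_f(w)-w)-\prox_f(w).
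\end{equation}
We assume throughout that $\barW:=\{w:F(w)=w\}$ is nonempty. It is then the sum of the optimal sets of~\eqref{eq.primal} and of its Fenchel dual~\cite[Prop.~1]{PVZ21}. The {\em residual} $\|(I-F)(w)\|$ measures the violation of the optimality conditions. Indeed, for $x=\prox_f(w)$ and $y=\prox_g(2x-w)$, the subgradients $u=w-x\in\partial f(x)$ and $u'=2x-w-y\in\partial g(y)$ satisfy $x-y=u+u'=(I-F)(w)$.

The mapping $2F-I=(2\prox_g-I)\circ(2\prox_f-I)$ is a composition of two non-expansive mappings. Hence $F$ is firmly non-expansive:
\begin{equation}\label{eq.firm}
\|F(w)-F(w')\|^2+\|(I-F)(w)-(I-F)(w')\|^2\le\|w-w'\|^2 .
\end{equation}
The classical iterates $w_{k+1}=F(w_k)$ converge to a point of the closed convex set $\barW$, and their residuals are non-increasing.

We will assume~\eqref{eq.PEB} on the ball $w_0+2R\B$, whereas~\cite[Thm.~1]{PVZ21} assumes~\eqref{eq.EB} on $S=\{w:\dist(w,\barW)\le R\}$ for $R=\dist(w_0,\barW)$. The latter hypothesis implies~\eqref{eq.EB} on the ball, with constant $3(H_0+1)$. To see this, let $w\notin S$ be a point of the ball with residual $\rho$. The first point of its orbit that lies in $S$ is at distance more than $R-\rho$ from $\barW$ and has residual at most $\rho$. Thus $\dist(w,\barW)\le3R\le3(H_0+1)\rho$.

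The proof of the main theorem uses two published results.

\begin{proposition}[Lieder~\cite{Lieder21}]\label{prop.Halpern}
Let $\Phi:\R^n\to\R^n$ be non-expansive with a fixed point $x^*$, and let $x_{i+1}=\frac1{i+2}x_0+\frac{i+1}{i+2}\Phi(x_i)$ for $i\ge0$. Then $\|x_i-\Phi(x_i)\|\le2\|x_0-x^*\|/(i+1)$.
\end{proposition}

\begin{proposition}[Gr\"unbaum~\cite{Grunbaum60}]\label{prop.Grunbaum}
A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of the volume of the body.
\end{proposition}

\section{Linear convergence under a partial error bound.}\label{sec.main}
The algorithm takes as input a point $w_0$, a radius $R\ge\dist(w_0,\barW)$, the constant $H\ge1$, and a tolerance $\epsilon\in(0,R]$. We describe it in the variable $(w-w_0)/(2R)$. This change of variable preserves~\eqref{eq.firm} and the parameters in~\eqref{eq.PEB}, and it divides the tolerance by $2R$. We may therefore suppose that
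\begin{equation}\label{eq.normal}
w_0=0,\qquad R=1/2,\qquad 0<\epsilon\le1/2 .
\end{equation}

\subsection{The inner iteration.}
Define
\[
\lambda:=1440H,\qquad T:=\Pi_\B\circ(2F-I),\qquad G:=\lambda(I-T).
\]
The projection keeps the iterates bounded, and the factor $\lambda$ makes the error bound constant small.

\begin{lemma}\label{lem.G}
The mapping $G$ is monotone and vanishes on $\barW\cap\B$. For every $x\in\R^n$:
\begin{enumerate}[label=(\roman*)]
\item $\|x\|\le1+\|G(x)\|/\lambda$ and $\|(I-F)(T(x))\|\le2\|G(x)\|/\lambda$.
\item If~\eqref{eq.PEB} holds on $\B$, then $\dist(x,(\barW\cap\B)\cup V)\le\|G(x)\|/160$.
\end{enumerate}
\end{lemma}
\begin{proof}
The mapping $T$ is non-expansive, takes values in $\B$, and fixes each point of $\barW\cap\B$. This gives the first sentence and the bound on $\|x\|$. Fix $\bar w\in\barW$ with $\|\bar w\|\le1/2$ and put $w:=T(x)$. Then $\|w-T(w)\|\le\|x-w\|=\|G(x)\|/\lambda$.

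(i) Let $y:=2F(w)-w$ and $q:=T(w)=\Pi_\B(y)$. It suffices to show that $\|w-y\|\le4\|w-q\|$. This is clear if $y=q$. Otherwise $\|q\|=1$ and $y=(1+\tau)q$ for some $\tau>0$. Since $\ip{q}{q-\bar w}\ge1/2$ and $\|q-\bar w\|\le3/2$,
\[
\|q-\bar w\|+\frac\tau3\le\frac{\ip{y-\bar w}{q-\bar w}}{\|q-\bar w\|}\le\|y-\bar w\|\le\|w-\bar w\|\le\|w-q\|+\|q-\bar w\|.
\]
Hence $\tau\le3\|w-q\|$, as required.

(ii) Let $w':=\Pi_{\barW}(w)$ and $\eta:=\|w-w'\|$. The point $(w'+2\eta\bar w)/(1+2\eta)$ lies in $\barW\cap\B$ and is within $4\eta$ of $w$. By~\eqref{eq.PEB} and (i), the distance from $w$ to $(\barW\cap\B)\cup V$ is therefore at most $8H\|G(x)\|/\lambda$. The distance from $x$ is then at most $9H\|G(x)\|/\lambda=\|G(x)\|/160$.
\end{proof}

For $z\in\R^n$, let $\Step(z)$ be the point obtained after $\lceil10\lambda\rceil+9$ steps of the iteration in Proposition~\ref{prop.Halpern}, with
\[
x_0=z,\qquad \Phi(x)=\frac{z+\lambda T(x)}{1+\lambda}.
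\]
Computing $x=\Step(z)$ together with $T(x)$ and $G(x)$ takes $O(H)$ evaluations of $F$. The result is a proximal step for $G$ with a relative error, in the sense of Solodov and Svaiter~\cite{SS99}.

\begin{lemma}\label{lem.step}
Let $x=\Step(z)$ and $v=G(x)$. Then
\begin{equation}\label{eq.step}
\ip{v}{z-x}\ge\tfrac34\|v\|^2,\qquad\|z-x\|\le\tfrac54\|v\|,\qquad\|v\|\le\tfrac43\dist(z,\barW\cap\B).
\end{equation}
In particular, if $\|z\|\le2$ then $\|v\|\le10/3$ and $\|x\|\le1.01$.
\end{lemma}
\begin{proof}
The contraction $\Phi$ has a fixed point $x^*$, and $v^*:=G(x^*)=z-x^*$. Let $e:=x+v-z=(1+\lambda)(x-\Phi(x))$. Proposition~\ref{prop.Halpern} gives $\|e\|\le\|v^*\|/5$. Since $e=(x-x^*)+(v-v^*)$ and $G$ is monotone, $\|v-v^*\|\le\|e\|$. Therefore $\|e\|\le\|v\|/4$, which yields the first two inequalities. For $\bar w\in\barW\cap\B$ we have $\ip{v}{x-\bar w}\ge0$, so $\frac34\|v\|^2\le\ip{v}{z-\bar w}$. This yields the third. The last statement follows from~\eqref{eq.normal} and Lemma~\ref{lem.G}(i).
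\end{proof}

We also use the routine $\Test(x)$. It sets $x^0:=x$ and computes $x^{i+1}:=\Step(x^i)$ until $\|G(x^{i+1})\|>\|G(x^i)\|/2$. In other words, it restarts from the last output for as long as this halves $\|G\|$.

\subsection{The algorithm and its rate of convergence.}
The outer iteration works in $\R^n\times\R$, where $(y,t)$ with $t>0$ represents the point $y/t$. To a point $x$ with $v:=G(x)\ne0$ we attach a vector and a linear function:
\begin{equation}\label{eq.lift}
p(x):=\frac{(x,1)}{\|v\|},\qquad \ell_x(y,t):=\frac{\ip{v}{y-tx}}{\|v\|}-\frac{t\|v\|}2 .
\end{equation}
The normalization gives more weight to points with a small residual, since such points locate $V$ more precisely.

The algorithm keeps a finite set $X$ of outputs of $\Step$ and a subset $P\subseteq X$. Let $\vol(P)$ be the $|P|$-dimensional volume of the parallelepiped spanned by the vectors $p(x)$, $x\in P$, and let
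\[
E:=\spn\{p(x):x\in P\},\qquad Z:=\Big\{\sum_{x\in P}\beta_xp(x):|\beta_x|\le2\text{ for all }x\in P\Big\}.
\]
We call $(X,P)$ {\em balanced} if $\vol(P)>0$ and the following conditions hold.
\begin{enumerate}[label=(B\arabic*)]
\item No exchange of one element of $P$ for one element of $X\setminus P$ multiplies $\vol(P)$ by more than~$2$.
\item $\dist(p(x),E)\le1/20$ for all $x\in X$.
\end{enumerate}
Finally, define
\begin{align*}
\varphi(y,t)&:=\max\Big\{\|y\|-2t,\ \max_{x\in X}\ell_x(y,t)\Big\},\\
K&:=\{\xi\in E:\varphi(\xi)\le0,\ \dist(\xi,Z)\le1\}.
\end{align*}
Algorithm~\ref{algo.main} restarts from the centroid of $K$, as in the method of Levin~\cite{Levin65} and Newman~\cite{Newman65}. The exchange rule in (B1) is the one used to compute barycentric spanners~\cite{AK08}.

\begin{algorithm}[H]
\caption{Douglas-Rachford with subspace restarts}\label{algo.main}
\begin{algorithmic}[1]
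\Statex As soon as any call of $\Step$ returns $x$ with $\|G(x)\|\le\epsilon$, halt and output $T(x)$.
\State $X:=P:=\{\Step(0)\}$
\Loop
\State Let $(y,t)$ be the centroid of $K$ in $E$, and add $\Step(y/t)$ to $X$
\While{$(X,P)$ is not balanced}
\If{(B1) fails}
\State Make the exchange that gives the largest $\vol(P)$
\Else
\State Pick $x\in X$ that violates (B2), and run $\Test(x')$ for each $x'\in P\cup\{x\}$
\State Add $x$ to $P$\label{line.add}
\EndIf
\EndWhile
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Linear convergence under a partial error bound]\label{thm.main}
There is an absolute constant $C$ with the following property. Let $f,g\in\Gamma_0$, $\dist(w_0,\barW)\le R$, and $0<\epsilon\le R$. Suppose that~\eqref{eq.PEB} holds on $S=w_0+2R\B$ with parameters $d$ and $H$. Then Algorithm~\ref{algo.main} always has $|P|\le2d+1$, and it outputs a point $w\in S$ with $\|(I-F)(w)\|\le\epsilon$ after at most
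\[
C\,H\,(d+1)^2\ln(d+2)\,\ln(2R/\epsilon)
\]
evaluations of $F$.
\end{theorem}
\begin{proof}
Assume~\eqref{eq.normal}. By Lemma~\ref{lem.G}(i), the output has residual at most $\epsilon$. Claim~1 below shows inductively that $\Step$ is only called at points of $2\B$. By Lemma~\ref{lem.step} and the halting rule, every $x\in X$ then satisfies $\epsilon<\|G(x)\|\le10/3$ and $\|x\|\le1.01$. It follows that
\begin{equation}\label{eq.sizes}
\tfrac3{10}\le\|p(x)\|\le\tfrac3{2\epsilon},
\end{equation}
and that each function in the maximum defining $\varphi$ is sublinear and $3$-Lipschitz. So is $\varphi$ itself. Each change of $P$ increases
\[
\Psi:=20^{|P|}\vol(P),
\]
so the while loop is finite.

Call one pass through the outer loop a {\em round}. A completed round is a {\em growth round} if $|P|$ increases, an {\em exchange round} if $P$ changes but $|P|$ does not, and a {\em cut round} otherwise. For a balanced pair with $j=|P|$, let $\nu$ be the $j$-dimensional volume of $K$ divided by that of a $j$-dimensional ball of radius $1/30$. Put $J:=2d+1$. We derive the theorem from four claims.

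\begin{enumerate}[label={\em Claim~\arabic*:},wide,labelindent=0pt]
\item If $(X,P)$ is balanced, then $\varphi(\xi^\circ)\le-1/10$ for some $\xi^\circ\in Z$. Moreover $\nu\ge1$, and the centroid $(y,t)$ of $K$ satisfies $t>0$ and $\|y/t\|\le2$.
\item We always have $|P|\le J$.
\item A cut round multiplies $\nu$ by at most $1-1/e$.
\item If the first exchange in an exchange round multiplies $\vol(P)$ by $\gamma$, then the round multiplies $\nu$ by at most $(270j^2\gamma)^j$.
\end{enumerate}

By~\eqref{eq.sizes} and Claim~2, $1\le\Psi\le(30/\epsilon)^J$. The factors $\gamma>2$ of the exchange rounds therefore satisfy
\[
\sum\ln\gamma\le J\ln(30/\epsilon).
\]
In particular, there are $O(J\ln(1/\epsilon))$ exchange rounds. By Claim~4, they increase $\ln\nu$ by a total of $O(J^2\ln(J+1)\ln(1/\epsilon))$.

Every point of $K$ has norm at most $4J/\epsilon$, so $0\le\ln\nu\le J\ln(120J/\epsilon)$ at the start of each round. There are fewer than $J$ growth rounds. Hence the initial value of $\ln\nu$ and its increases in growth rounds add up to at most $J^2\ln(120J/\epsilon)$. Claim~3 now bounds the number of cut rounds, and thus the number of all rounds, by $O(J^2\ln(J+1)\ln(1/\epsilon))$.

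Apart from the calls within $\Test$, each round calls $\Step$ once. The routine $\Test$ is run at most $J(J+1)$ times, and each run calls $\Step$ at most $1+\log_2(4/\epsilon)$ times. Since each call of $\Step$ costs $O(H)$ evaluations of $F$, the stated bound follows. We now prove the claims.

\begin{enumerate}[label={\em Claim~\arabic*:},wide,labelindent=0pt]
\item We adapt the minimax argument behind the Debrunner-Flor extension theorem~\cite{DF64}. Let $x,x'\in X$, $v=G(x)$, and $v'=G(x')$. Monotonicity gives
\[
\ell_x(p(x'))+\ell_{x'}(p(x))=-\frac{\ip{v-v'}{x-x'}}{\|v\|\|v'\|}-\frac12\left(\frac{\|v\|}{\|v'\|}+\frac{\|v'\|}{\|v\|}\right)\le-1 .
\]
Put $\hat p(x):=\Pi_E(p(x))$ and $A_{xx'}:=\ell_x(\hat p(x'))$. By (B2), $A_{xx'}+A_{x'x}\le-1+6/20=-7/10$. With $\alpha$ and $\beta$ ranging over the probability vectors on $X$, the minimax theorem yields
\[
\min_\alpha\max_\beta\ip{\beta}{A\alpha}=\max_\beta\min_\alpha\ip{\beta}{A\alpha}\le\max_\beta\ip{\beta}{A\beta}\le-\tfrac7{20}.
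\]
Hence some convex combination $\xi^\circ$ of the vectors $\hat p(x)$ satisfies $\ell_x(\xi^\circ)\le-7/20$ for all $x\in X$.

The function $\|y\|-2t$ takes the value $(\|x\|-2)/\|v\|\le-1/4$ at $p(x)$. It is thus at most $-1/10$ at each $\hat p(x)$, and hence at $\xi^\circ$. So $\varphi(\xi^\circ)\le-1/10$.

Projections do not increase volume. By (B1) and Cramer's rule, the coordinates of each $\hat p(x)$ in the basis $\{p(x'):x'\in P\}$ therefore lie in $[-2,2]$. Thus $\xi^\circ\in Z$.

It follows that $K$ contains the ball in $E$ with center $\xi^\circ$ and radius $1/30$, so $\nu\ge1$. Finally, $\|y\|\le2t$ on $K$ and $t>0$ near $\xi^\circ$, which gives the statement about the centroid.

\item We first show that if $\Test(x)$ ends without halting the algorithm, then
\begin{equation}\label{eq.tested}
\dist(x,V)\le\|G(x)\|/80 .
\end{equation}
Write $v^i:=G(x^i)$. Whenever $\dist(x^i,\barW\cap\B)\le\|v^i\|/160$, the inequalities~\eqref{eq.step} give
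\[
\|v^{i+1}\|\le\|v^i\|/120\qquad\text{and}\qquad\|x^{i+1}-x^i\|\le\|v^i\|/96 ,
\]
and the routine continues. Since it ends, there is a first index $m$ with $\dist(x^m,\barW\cap\B)>\|v^m\|/160$. Lemma~\ref{lem.G}(ii) gives $\dist(x^m,V)\le\|v^m\|/160$. Hence
\[
\dist(x,V)\le\frac1{96}\sum_{i=0}^m\|v^i\|\le\frac{120}{119}\cdot\frac{\|v^0\|}{96},
\]
which proves~\eqref{eq.tested}.

Now suppose that line~\ref{line.add} is reached with $|P|=2d+1$. By~\eqref{eq.tested}, the $2d+2$ vectors $p(x')$, $x'\in P\cup\{x\}$, lie within $1/80$ of $\spn(V\times\{1\})$, which has dimension at most $d+1$. Condition (B1) holds at this moment. Lemma~\ref{lem.vol} below therefore gives
\[
\dist(p(x),E)\cdot\vol(P)=\vol(P\cup\{x\})\le2\cdot\tfrac1{80}\cdot2\vol(P)=\tfrac1{20}\vol(P).
\]
This contradicts the choice of $x$.

\item Let $(y,t)$ be the centroid, $z=y/t$, $x=\Step(z)$, and $v=G(x)$. By~\eqref{eq.step},
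\[
\ell_x(y,t)=t\left(\frac{\ip{v}{z-x}}{\|v\|}-\frac{\|v\|}2\right)\ge\frac{t\|v\|}4>0 .
\]
A cut round replaces $K$ by $K\cap\{\ell_x\le0\}$, so Proposition~\ref{prop.Grunbaum} applies.

\item Let $P,E,Z,\varphi,K,\xi^\circ$ refer to the start of the round, and mark the objects at its end with a plus sign. Let $x$ be the new point of $X^+$.

The first exchange is the best one available, so each $j$-element subset of $P\cup\{x\}$ has volume at most $\gamma\vol(P)$. Thus the coordinates of $\Pi_E(p(x))$ lie in $[-\gamma,\gamma]$. The $j+1$ vectors $p(x')$, $x'\in P\cup\{x\}$, lie within $1/20$ of the $j$-dimensional space $E^+$. Lemma~\ref{lem.vol} then gives
\[
\dist(p(x),E)\le(j+1)\gamma/20\le j\gamma/10 .
\]
The older points satisfy the same two bounds, because $(X,P)$ was balanced and $\gamma>2$. So for every $x'\in X^+$, the vector $p(x')$ lies within $j\gamma/10$ of $\frac\gamma2Z$.

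Put $M:=j^2\gamma$ and let $\xi\in K^+$. Since $\dist(\xi,Z^+)\le1$, the point $\xi$ lies within $1+M/5\le M$ of $j\gamma Z\subseteq MZ$. Write $\xi=M\zeta+e$ with $\zeta\in Z$ and $\|e\|\le M$. From $\varphi(\xi)\le\varphi^+(\xi)\le0$ we get $\varphi(\zeta)\le3$. By Claim~1 and convexity, $(\zeta+30\xi^\circ)/31\in K$. We conclude that
\begin{equation}\label{eq.transfer}
\dist(\xi,\,31M\cdot K-30M\xi^\circ)\le M\quad\text{for all }\xi\in K^+ .
\end{equation}

Take a maximal set of points of $K$ at mutual distances at least $1/30$. The open balls in $E$ of radius $1/60$ about these points are disjoint. They lie in $K+\frac12(K-\xi^\circ)$, whose volume is $(3/2)^j$ times that of $K$. So there are at most $3^j\nu$ such points, and the balls of radius $1/30$ about them cover $K$. By~\eqref{eq.transfer}, at most $3^j\nu$ balls of $\R^{n+1}$ of radius $3M$ cover $K^+$. Each of them meets $E^+$ within a $j$-dimensional ball of radius $3M$. Hence $\nu^+\le3^j\nu\,(90M)^j=(270j^2\gamma)^j\nu$.\qedhere
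\end{enumerate}
\end{proof}

\begin{lemma}\label{lem.vol}
Let $p_1,\dots,p_N$ lie within distance $\eta$ of a linear subspace of dimension at most $m<N$. Then the volume they span is at most $N\eta/(N-m)$ times the largest volume spanned by $N-1$ of them.
\end{lemma}
\begin{proof}
Let $h_i$ be the distance from $p_i$ to the span of the other vectors. It suffices to show that $\min_ih_i\le N\eta/(N-m)$. Let $A$ be the matrix with columns $p_i$, and let $\hat A$ be the matrix of their projections onto the subspace. Let $Q$ be the orthogonal projection onto $\ker\hat A$, whose trace is at least $N-m$. The $i$th column of $AQ$ is $\sum_kQ_{ki}p_k$, and its norm is at least $Q_{ii}h_i$. Therefore
\[
\frac{(N-m)^2}N\,\min_ih_i^2\le\sum_iQ_{ii}^2h_i^2\le\|AQ\|_F^2=\|(A-\hat A)Q\|_F^2\le N\eta^2 .\qedhere
\]
\end{proof}

The tolerance enters Algorithm~\ref{algo.main} only through the halting rule. Theorem~\ref{thm.main} thus says that the smallest residual found so far converges R-linearly in the number of evaluations of $F$. Any bound of the form $\dist(w,\barW)\le H_0\|(I-F)(w)\|^\alpha$ on $S$, with $\alpha>0$, turns this into R-linear convergence of the distance to $\barW$. For $\alpha=1$, distance $\epsilon$ costs at most $CH(d+1)^2\ln(d+2)\ln(2H_0R/\epsilon)$ evaluations.

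\subsection{A lower bound.}
The next result shows that the factors $H$ and $\ln(1/\epsilon)$ in Theorem~\ref{thm.main} are both needed, and that they must be multiplied by a factor that grows with $d$. The proof follows Nemirovsky's method for linear equations~\cite{Nem92}.

\begin{theorem}\label{thm.lower}
Let $d\ge0$ and $H\ge2$. Let $\epsilon>0$ be small enough in terms of $d$ and $H$, and let $k\le\frac18H(d+1)\ln(1/\epsilon)$. Then there is a dimension $n$ with the following property. For every deterministic algorithm that sees the problem only through $k$ evaluations of $F$, there are affine subspaces $A,B\subseteq\R^n$ such that, for $f=\delta_A$ and $g=\delta_B$,
\begin{enumerate}[label=(\roman*)]
\item $\dist(0,\barW)=1$ and~\eqref{eq.PEB} holds on $\R^n$ with parameters $d$ and $H$;
\item the output of the algorithm has residual greater than $\epsilon$.
\end{enumerate}
\end{theorem}
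\begin{proof}
Put $m:=\lfloor d/2\rfloor$, $a:=1/H^2$, and $\Sigma:=\{\epsilon,2\epsilon,\dots,m\epsilon\}\cup[a,1]$. Assume that $m\epsilon\le a/2$ and $2^m\epsilon\le1/2$. Let $\mathcal P$ be the set of real polynomials $\pi$ of degree at most $k$ with $\pi(1)=1$. For $\pi\in\mathcal P$, the identity $Q_\pi(\sin^2\theta)=|\pi(e^{2\mathrm i\theta})|^2$ defines a real polynomial $Q_\pi$ of degree at most $k$ with $Q_\pi(0)=1$. We claim that
\begin{equation}\label{eq.poly}
\min_{\pi\in\mathcal P}\ \max_{s\in\Sigma}\ sQ_\pi(s)>\epsilon^2 .
\end{equation}

Suppose that $sQ_\pi(s)\le\epsilon^2$ on $\Sigma$. Then $0\le Q_\pi\le\epsilon^2H^2$ on $[a,1]$. By Bernstein's lemma, a polynomial of degree at most $k$ that is bounded by one on $[-1,1]$ is bounded by $e^{k\operatorname{arccosh}c}$ inside the ellipse with foci $\pm1$ through the point $c>1$. After an affine change of variable, take $c=(1+3a)/(1-a)$, so that $\operatorname{arccosh}c\le\sqrt{2(c-1)}\le4/H$. This gives $|Q_\pi(s)|\le\epsilon^2H^2e^{4k/H}$ for all complex $s$ with $|s|\le a$.

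Also $0\le Q_\pi(i\epsilon)\le\epsilon$ for $1\le i\le m$. So the $m$th forward difference of $Q_\pi$ at $0$ with step $\epsilon$ has absolute value at least $1/2$. This difference equals $\epsilon^mQ_\pi^{(m)}(s)$ for some $s\in[0,a/2]$. By Cauchy's estimate and the bound on $k$,
\[
\tfrac12\le\epsilon^m\,m!\,(2/a)^m\,\epsilon^2H^2e^{4k/H}\le m!\,2^mH^{2m+2}\epsilon .
\]
This fails for small $\epsilon$, which proves~\eqref{eq.poly}.

The function $sQ_\pi(s)$ is convex in $\pi$. By the minimax theorem and Carath\'eodory's theorem, there are finitely many distinct $s_i\in\Sigma$ and probabilities $\mu_i$ such that $\sum_i\mu_is_iQ_\pi(s_i)>\epsilon^2$ for all $\pi\in\mathcal P$.

Form $\R^N$ as an orthogonal sum of planes, one for each $i$. In the $i$th plane take two lines that meet at a point of norm $\sqrt{\mu_i}$, at an angle $\theta_i$ with $\sin^2\theta_i=s_i$. Let $A_0$ and $B_0$ be the products of these lines, and let $\bar w$ be their common point, so that $\|\bar w\|=1$. Their Douglas-Rachford operator is $F_0(w)=\bar w+L(w-\bar w)$, where $2L-I$ rotates the $i$th plane by $2\theta_i$. In that plane $I-L$ multiplies norms by $\sqrt{s_i}$.

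Let $b:=F_0(0)=(I-L)\bar w$ and $\mathcal K_i:=\spn\{b,Lb,\dots,L^{i-1}b\}$. Then $F_0(\mathcal K_i)\subseteq\mathcal K_{i+1}$. Each $w\in\mathcal K_k$ satisfies $\bar w-w=\pi(2L-I)\bar w$ for some $\pi\in\mathcal P$. Hence
\begin{equation}\label{eq.Krylov}
\|(I-F_0)(w)\|^2=\sum_i\mu_is_iQ_\pi(s_i)>\epsilon^2\quad\text{for all }w\in\mathcal K_k .
\end{equation}
In particular $\bar w\notin\mathcal K_k$. So $\mathcal K_k$ is not invariant under $L$, and $\dim\mathcal K_{k+1}=k+1$. Choose an orthonormal basis $e_1,\dots,e_N$ whose first $i$ elements span $\mathcal K_i$ for $i\le k+1$.

Let $n:=N+k+1$. We construct a linear isometry $O:\R^N\to\R^n$ while the algorithm runs on $F:=O\circ F_0\circ O^{\rm T}$. Denote the queries by $w^0,\dots,w^{k-1}$ and the output by $w^k$. After seeing $w^i$, choose the unit vector $Oe_{i+1}$ orthogonal to $w^0,\dots,w^i$ and to $Oe_1,\dots,Oe_i$. At the end, complete $O$ with vectors orthogonal to $w^0,\dots,w^k$. Then $O^{\rm T}w^i\in\mathcal K_i$, so each answer $F(w^i)$ depends only on vectors that have already been chosen. By~\eqref{eq.Krylov}, the residual of $w^k$ exceeds $\epsilon$.

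The mapping $F$ is the Douglas-Rachford operator for $A=OA_0+(O\R^N)^\perp$ and $B=OB_0$, and $\barW=\{O\bar w\}$. Condition~\eqref{eq.PEB} holds with $V$ the affine subspace through $O\bar w$ spanned by the images of the at most $m$ planes with $s_i<a$.
\end{proof}

\section{The classical Douglas-Rachford algorithm.}\label{sec.plain}
The classical algorithm cannot avoid a dependence on $H_0$. If only one direction is responsible for the size of $H_0$, however, this dependence is linear.

\begin{theorem}\label{thm.plain}
Let $f,g\in\Gamma_0$, let $w_{k+1}=F(w_k)$, and let $\bar w$ be the limit of this sequence. Suppose that, on a set $S$ containing the iterates,~\eqref{eq.EB} holds with constant $H_0$ and~\eqref{eq.PEB} holds with $d=1$ and constant $H$. Then there is an integer $N\le16H_0+5000H^2$ such that for all $k\ge0$
\begin{align*}
\|(I-F)(w_{k+N})\|&\le\tfrac12\|(I-F)(w_k)\|,\\
\|w_k-\bar w\|&\le2H_0\cdot2^{-\lfloor k/N\rfloor}\dist(w_0,\barW).
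\end{align*}
\end{theorem}
\begin{proof}
Put $j:=\lceil16H\rceil$, $N:=\lceil16H_0\rceil+17j^2$, and $r_k:=w_k-w_{k+1}$. By~\eqref{eq.firm}, for every $\hat w\in\barW$,
\begin{align}
\|w_{k+1}-\hat w\|^2+\|r_k\|^2&\le\|w_k-\hat w\|^2,\label{eq.Fejer}\\
\|r_{k+1}\|^2+\|r_{k+1}-r_k\|^2&\le\|r_k\|^2.\label{eq.turn}
\end{align}
From~\eqref{eq.Fejer} and~\eqref{eq.EB} we get $\|r_0\|\le\dist(w_0,\barW)$ and
\begin{equation}\label{eq.diam}
\|w_k-w_i\|\le2\dist(w_k,\barW)\le2H_0\|r_k\|\quad\text{for }i\ge k .
\end{equation}
So the second assertion follows from the first, and it is enough to prove the first for $k=0$. Let $\rho:=\|r_0\|$ and suppose that $\|r_N\|>\rho/2$. Then $\rho/2<\|r_k\|\le\rho$ for all $k\le N$.

For $k\le N-j^2$, summing~\eqref{eq.Fejer} gives $\dist(w_k,\barW)^2>j^2\rho^2/4>H^2\rho^2$. Thus~\eqref{eq.PEB} implies
\begin{equation}\label{eq.tube}
\dist(w_k,V)\le H\rho\quad\text{for }k\le N-j^2 .
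\end{equation}

Let $m:=\lfloor16H_0/j\rfloor$. Split the indices $mj,\dots,mj+16j^2-1$ into $16j$ blocks of length $j$. By~\eqref{eq.turn}, some block satisfies $\sum_i\|r_{i+1}-r_i\|^2\le\rho^2/(16j)$. Let $k^*$ be its first index. The Cauchy-Schwarz inequality gives $\|r_i-r_{k^*}\|\le\rho/4$ throughout this block, so $\|w_{k^*}-w_{k^*+j}\|>j\rho/4$. Since $F$ is non-expansive, $\|w_k-w_{k+j}\|$ is non-increasing in $k$. Therefore
\[
\|w_k-w_{k+j}\|>j\rho/4\quad\text{for }k\le mj .
\]

We may assume that $V$ is a line, with unit direction $q$. Put $c_k:=\ip{q}{w_k-w_{k+j}}$. For $k\le mj$, inequality~\eqref{eq.tube} shows that the component of $w_k-w_{k+j}$ orthogonal to $q$ has norm at most $2H\rho\le j\rho/8$. Hence $|c_k|>j\rho/8\ge2\rho$. As $|c_{k+1}-c_k|\le2\rho$, the numbers $c_0,\dots,c_{mj}$ all have the same sign. Consequently
\[
\|w_0-w_{(m+1)j}\|\ge|c_0+c_j+\dots+c_{mj}|>(m+1)j\rho/8>2H_0\rho ,
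\]
which contradicts~\eqref{eq.diam}.
\end{proof}

One can always take $H=H_0$, which recovers the order $H_0^2$ of~\cite[Thm.~1]{PVZ21}. Both terms in the bound on $N$ are needed. For $f=0$ and $g(x)=\mu x^2/2$ on $\R$, we have $H=1$ and $H_0=1+1/\mu$, and halving the residual takes order $H_0$ steps. For two lines in $\R^2$ at a small angle $\theta$, we have $H=H_0=1/\sin\theta$, and it takes order $H^2$ steps. The latter example also satisfies~\eqref{eq.PEB} with $d=2$ and $H=1$, so Theorem~\ref{thm.plain} does not extend to $d=2$.

\section{Three classes of problems.}\label{sec.classes}
We now estimate $d$ and $H$ in terms of $f$ and $g$. For a linear mapping $L$ on $\R^n$, let $\sigma_1(L)\le\dots\le\sigma_n(L)$ be its singular values in {\em increasing} order. Call a function {\em generalized quadratic} if it is the sum of a convex quadratic function and the indicator function of an affine subspace. The proximal mapping of such a function is affine. The first two classes rely on the following observation.

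\begin{lemma}\label{lem.lin}
Let $\bar w\in\barW$, let $L$ be linear with $\|L\|\le1$, and let $Y$ be a linear subspace of dimension at most $k$. Suppose that for some $c\ge1$
\[
\dist(L(w-\bar w),Y)\le c\,\|(I-F)(w)\|\quad\text{for all }w\in S.
\]
If $\sigma_{l+1}(L)>0$, then~\eqref{eq.PEB} holds on $S$ with $d=k+l$ and $H=c/\sigma_{l+1}(L)$.
\end{lemma}
\begin{proof}
Let $\Pi$ project onto the span of the left singular vectors for the $n-l$ largest singular values. The mapping $\Pi L$ has a kernel of dimension $l$, and on its range it has a right inverse of norm $1/\sigma_{l+1}(L)$. Take $V:=\bar w+(\Pi L)^{-1}(\Pi Y)$.
\end{proof}

\subsection{Quadratic problems with terms of low rank.}
\begin{proposition}\label{prop.lowrank}
Let $f=q_1+h_1\circ A_1$ and $g=q_2+h_2\circ A_2$. Here each $q_i$ is generalized quadratic, $A_i:\R^n\to\R^{k_i}$ is linear, and $h_i:\R^{k_i}\to\R$ is convex. Let $F_0$ be the Douglas-Rachford operator for $(q_1,q_2)$, and let $L$ be the linear part of $I-F_0$. If $\sigma_{l+1}(L)>0$, then~\eqref{eq.PEB} holds on $\R^n$ with $d=k_1+k_2+l$ and $H=1/\sigma_{l+1}(L)$.
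\end{proposition}
\begin{proof}
Let $D_i$ be the linear part of $\prox_{q_i}$, and let $Y_i$ be the range of $D_iA_i^{\rm T}$. By the subdifferential sum rule, $\prox_f(w)=\prox_{q_1}(w-A_1^{\rm T}\zeta)$ for some $\zeta$. Hence $\prox_f-\prox_{q_1}$ takes values in $Y_1$. Likewise $\prox_g-\prox_{q_2}$ takes values in $Y_2$. By~\eqref{eq.F}, $F-F_0$ takes values in $Y:=(2D_2-I)Y_1+Y_2$. Thus $(I-F)(w)\in L(w-\bar w)+Y$, and Lemma~\ref{lem.lin} applies with $c=1$.
\end{proof}

The parameters do not depend on $h_1$ and $h_2$, which may be nonsmooth or arbitrarily flat.

\subsection{Nearly degenerate linear and quadratic programs.}
Linear and convex quadratic programs in standard form correspond to $f=\delta_{\R^n_+}$ and a generalized quadratic $g$. Let $\bar w\in\barW$. Then $|\bar w_i|$ is the sum of the $i$th optimal primal variable and its multiplier, so it is the margin of strict complementarity at index $i$. Small margins are a known cause of slow convergence~\cite{LY23}. For example, let $g(x)=\eta x_1+x_2+\dots+x_n$ with $\eta>0$. The point $(1,-1,\dots,-1)$ has residual $\eta$ and distance $1+\eta$ from $\barW$, so $H_0>1/\eta$ on any set that contains it. The partial error bound allows us to disregard the smallest margins.

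\begin{proposition}\label{prop.QP}
Let $f=\delta_{\R^n_+}$, let $g$ be generalized quadratic, and let $\bar w\in\barW$ satisfy $\|\bar w-w_0\|\le R$. Let $\eta_1\le\dots\le\eta_n$ be the numbers $|\bar w_i|$ in increasing order. Let $D$ be the linear part of $\prox_g$, let $\Delta$ be the coordinate projection onto $\{i:\bar w_i>0\}$, and put $L:=(I-2D)\Delta+D$. If $\eta_{k+1}>0$ and $\sigma_{l+1}(L)>0$, then~\eqref{eq.PEB} holds on $w_0+2R\B$ with
\[
d=k+l,\qquad H=\frac{1+3R/\eta_{k+1}}{\sigma_{l+1}(L)} .
\]
\end{proposition}
\begin{proof}
Let $w\in w_0+2R\B$. Put $r:=(I-F)(w)$, $x:=\max(w,0)$, $\bar x:=\max(\bar w,0)$, and $e:=x-\Delta w\ge0$. From~\eqref{eq.F},
\[
r=L(w-\bar w)+(I-2D)e .
\]
With $u:=w-x$ and $\bar u:=\bar w-\bar x$, a coordinatewise computation gives $\ip{x-\bar x}{u-\bar u}=\sum_i|\bar w_i|e_i$. Since $2\prox_g-I$ is non-expansive,
\[
\|w-2r-\bar w\|^2\le\|(x-u)-(\bar x-\bar u)\|^2=\|w-\bar w\|^2-4\ip{x-\bar x}{u-\bar u}.
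\]
It follows that $\sum_i|\bar w_i|e_i\le\ip{w-\bar w}{r}\le3R\|r\|$.

Let $\mathcal I$ index the $k$ smallest margins. The part of $e$ outside $\mathcal I$ then has norm at most $3R\|r\|/\eta_{k+1}$. Moreover $\|I-2D\|\le1$, and $L=\frac12(I+(I-2D)(2\Delta-I))$ has norm at most one. Apply Lemma~\ref{lem.lin} with $Y:=(I-2D)\R^{\mathcal I}$ and $c:=1+3R/\eta_{k+1}$.
\end{proof}

\subsection{Smooth problems with a singular solution.}
Near a singular solution, the points with small residual typically follow a curved manifold. The next result shows that an affine subspace $V$ still suffices.

\begin{proposition}\label{prop.smooth}
Let $F$ be of class $C^q$ near $\bar w\in\barW$, where $q\ge1$. Suppose that $L:=I-F'(\bar w)$ has a kernel of dimension $k<n$, and that $\|w-\bar w\|^q=O(\|(I-F)(w)\|)$ as $w\to\bar w$. Then for every $H>1/\sigma_{k+1}(L)$, condition~\eqref{eq.PEB} holds on a neighborhood of $\bar w$ with $d=\binom{k+q}k-1$.
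\end{proposition}
\begin{proof}
We use the Lyapunov-Schmidt reduction. Let $\Pi$ project onto the range of $L$, and let $\mathcal M:=\{w:\Pi(I-F)(w)=0\}$. By the implicit function theorem, $\mathcal M$ is locally the set of points $\bar w+\xi+\psi(\xi)$ with $\xi\in\ker L$. Here $\psi:\ker L\to(\ker L)^\perp$ is of class $C^q$ and $\psi(0)=0$. Since the derivative of $\Pi(I-F)$ at $\bar w$ has a right inverse of norm $1/\sigma_{k+1}(L)$, the Lyusternik-Graves theorem~\cite{DoR14} gives
\[
\dist(w,\mathcal M)\le\big(1/\sigma_{k+1}(L)+o(1)\big)\,\|(I-F)(w)\|\quad\text{as }w\to\bar w.
\]
Let $V-\bar w$ be the span of the $\binom{k+q}k-1$ coefficient vectors of the degree $q$ Taylor polynomial of $\xi+\psi(\xi)$ at zero. A point of $\mathcal M$ nearest to $w$ has $\|\xi\|\le2\|w-\bar w\|$. Its distance from $V$ is therefore $o(\|w-\bar w\|^q)=o(\|(I-F)(w)\|)$.
\end{proof}

If $F$ is analytic near an isolated fixed point, the growth assumption holds for some $q$ by the \L ojasiewicz inequality. When $k\ge1$, the full error bound~\eqref{eq.EB} fails near $\bar w$ for every problem covered by Proposition~\ref{prop.smooth}, because the residual is $o(\|w-\bar w\|)$ along $\bar w+\ker L$.

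\section{Final Remarks.}\label{sec.final}
We have shown that a linear rate independent of $n$ survives the failure of the error bound along an unknown affine subspace (Theorem~\ref{thm.main}), with optimal dependence on $H$ and $\epsilon$ (Theorem~\ref{thm.lower}). When this subspace is a line, the classical algorithm also has a better rate than the error bound alone predicts (Theorem~\ref{thm.plain}). Apart from the error bounds, the proofs of Theorems~\ref{thm.main} and~\ref{thm.plain} use only~\eqref{eq.firm}. They therefore also cover linearly constrained problems and the ADMM, through the operator of~\cite[Sec.~5]{PVZ21}, whenever its subproblems have solutions.

The constant $H$ need not be known. Algorithm~\ref{algo.main} is well defined and its output is valid for every input $H\ge1$. One can thus interleave copies with inputs $2^i$, $i\ge0$, giving the $i$th copy a share of the evaluations proportional to $(i+1)^{-2}$. This costs an extra factor $O((1+\ln H)^2)$.

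Theorem~\ref{thm.main} has two limitations. First, it counts only evaluations of $F$. It does not charge for storing $X$ or for computing centroids in dimension at most $2d+1$, and we have not tried to make its constant small. Second, a factor of order $(d+1)\ln(d+2)$ separates it from Theorem~\ref{thm.lower}, and we do not know the optimal dependence on $d$.

\begin{thebibliography}{99}\small

\bibitem{AK08} Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. {\em Journal of Computer and System Sciences}, 74:97--114.

\bibitem{AL86} Axelsson, O. and Lindskog, G. (1986). On the rate of convergence of the preconditioned conjugate gradient method. {\em Numerische Mathematik}, 48:499--523.

\bibitem{BBNPW14} Bauschke, H.~H., Bello Cruz, J.~Y., Nghia, T.~T.~A., Phan, H.~M., and Wang, X. (2014). The rate of linear convergence of the Douglas--Rachford algorithm for subspaces is the cosine of the Friedrichs angle. {\em Journal of Approximation Theory}, 185:63--79.

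\bibitem{BNP15} Bauschke, H.~H., Noll, D., and Phan, H.~M. (2015). Linear and strong convergence of algorithms involving averaged nonexpansive operators. {\em Journal of Mathematical Analysis and Applications}, 421:1--20.

\bibitem{BLT17} Borwein, J.~M., Li, G., and Tam, M.~K. (2017). Convergence rate analysis for averaged fixed point iterations in common fixed point problems. {\em SIAM Journal on Optimization}, 27:1--33.

\bibitem{CIKM96} Campbell, S.~L., Ipsen, I.~C.~F., Kelley, C.~T., and Meyer, C.~D. (1996). GMRES and the minimal polynomial. {\em BIT}, 36:664--675.

\bibitem{DF64} Debrunner, H. and Flor, P. (1964). Ein Erweiterungssatz f\"ur monotone Mengen. {\em Archiv der Mathematik}, 15:445--447.

\bibitem{DLY26} Ding, L., Lu, H., and Yang, J. (2026). On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054.

\bibitem{DoR14} Dontchev, A.~L. and Rockafellar, R.~T. (2014). {\em Implicit Functions and Solution Mappings}, second edition. Springer.

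\bibitem{DR56} Douglas, J. and Rachford, H.~H. (1956). On the numerical solution of heat conduction problems in two and three space variables. {\em Transactions of the American Mathematical Society}, 82:421--439.

\bibitem{Grunbaum60} Gr\"unbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. {\em Pacific Journal of Mathematics}, 10:1257--1261.

\bibitem{KMSSVY22} Kelner, J., Marsden, A., Sharan, V., Sidford, A., Valiant, G., and Yuan, H. (2022). Big-step-little-step: Efficient gradient methods for objectives with multiple scales. In {\em Conference on Learning Theory}.

\bibitem{Levin65} Levin, A.~Yu. (1965). On an algorithm for the minimization of convex functions. {\em Soviet Mathematics Doklady}, 6:286--290.

\bibitem{Lieder21} Lieder, F. (2021). On the convergence rate of the Halpern-iteration. {\em Optimization Letters}, 15:405--418.

\bibitem{LM79} Lions, P.-L. and Mercier, B. (1979). Splitting algorithms for the sum of two nonlinear operators. {\em SIAM Journal on Numerical Analysis}, 16:964--979.

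\bibitem{LY23} Lu, H. and Yang, J. (2023). On the geometry and refined rate of primal-dual hybrid gradient for linear programming. arXiv:2307.03664.

\bibitem{LY24} Lu, H. and Yang, J. (2024). Restarted Halpern PDHG for linear programming. arXiv:2407.16144.

\bibitem{LTT20} Luke, D.~R., Teboulle, M., and Thao, N.~H. (2020). Necessary conditions for linear convergence of iterated expansive, set-valued mappings. {\em Mathematical Programming}, 180:1--31.

\bibitem{NOR10} Nemirovski, A., Onn, S., and Rothblum, U.~G. (2010). Accuracy certificates for computational problems with convex structure. {\em Mathematics of Operations Research}, 35:52--78.

\bibitem{Nem92} Nemirovsky, A.~S. (1992). Information-based complexity of linear operator equations. {\em Journal of Complexity}, 8:153--175.

\bibitem{Newman65} Newman, D.~J. (1965). Location of the maximum on unimodal surfaces. {\em Journal of the ACM}, 12:395--398.

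\bibitem{PR22} Park, J. and Ryu, E.~K. (2022). Exact optimal accelerated complexity for fixed-point iterations. In {\em International Conference on Machine Learning}.

\bibitem{PVZ21} Pe\~na, J., Vera, J.~C., and Zuluaga, L.~F. (2021). Linear convergence of the Douglas-Rachford algorithm via a generic error bound condition. arXiv:2111.06071.

\bibitem{SK93} Shroff, G.~M. and Keller, H.~B. (1993). Stabilization of unstable procedures: The recursive projection method. {\em SIAM Journal on Numerical Analysis}, 30:1099--1120.

\bibitem{SS99} Solodov, M.~V. and Svaiter, B.~F. (1999). A hybrid projection-proximal point algorithm. {\em Journal of Convex Analysis}, 6:59--70.

\bibitem{vTPVZ25} van Treek, K., Pe\~na, J.~F., Vera, J.~C., and Zuluaga, L.~F. (2025). Linear convergence and error bounds for optimization without strong convexity. arXiv:2510.27540.

\end{thebibliography}
\end{document}
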